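# Recovering the Whole Gap in Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model finetuned on the labels of a weak model often beats its supervisor, but falls short of what it would achieve with true labels. Charikar, Pabbaraju and Shiragur showed that its gain is at least its *misfit* with the weak model. This guarantee is empty when the strong model can imitate the weak one, which is the situation we expect when humans supervise superhuman models.

We give a polynomial-time finetuning procedure for classification that satisfies their inequality with the weak model replaced by its own vote over log-concave clusters of the strong representation. The inequality holds for every data distribution and every such clustering. The clusters may overlap, may be infinite in number, and are never computed. In particular, suppose that a linear probe trained on true labels has error $\varepsilon$, and that on average over each cluster the weak model favors the true label by $\rho$. Then our student reaches error $O(\varepsilon/\rho)$, however the weak model's mistakes are arranged. This rate is optimal, even among students with unlimited data and time.

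## 1 Introduction

AI models may soon be more capable than the people who label their data. To study this, Burns et al. [1] finetuned a strong student on the labels of a weak teacher. They compared the result with the teacher and with the *ceiling*, the same strong model finetuned on true labels. Their goal was to recover the whole gap between teacher and ceiling. Plain finetuning recovered part of it. On language tasks, an auxiliary loss that rewards confident predictions recovered much more. They also warned that future models may find their supervisors' mistakes much easier to copy.

Charikar, Pabbaraju and Shiragur [2] explained the gain from plain finetuning. Least squares over a convex class projects the teacher onto that class. If the class contains the truth, the Pythagorean inequality gives

$$\text{student error}\ \le\ \text{teacher error}-\text{misfit},$$

where the misfit is the squared distance between student and teacher. The student thus sheds the mistakes that it cannot represent. As it becomes more expressive, the misfit shrinks, and the guaranteed gain disappears. Medvedev et al. [3] proved a related barrier: a broad family of imitation rules cannot turn an optimally trained teacher that barely beats chance into an accurate student. This leaves the original question open:

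> *Can a barely informative teacher, whose mistakes are systematic and easy to copy, bring a strong model close to its ceiling in polynomial time?*

We show that it can, provided that the teacher leans toward the truth on each cluster of the strong model's representation. This follows from an inequality that holds for every distribution (Theorem 1). Up to a term proportional to the ceiling error, it reads:

> **Gain of the student ≥ Gain of the teacher from voting within clusters + Misfit between the student and that vote**

A cluster can be any log-concave distribution, of any shape and dimension, or a well-connected union of these. Taking single points as clusters gives back the inequality of [2]. If the teacher has an edge $\rho$ on every cluster, the vote is the truth itself, and the student's error is $O(\varepsilon/\rho)$, where $\varepsilon$ is the ceiling error (Corollary 2). No student can improve on this rate (Theorem 3). So the edge required of the teacher tends to zero as the strong model improves.

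For intuition, consider a grader who is slightly better than chance on every kind of essay, but who mostly rewards length. A strong representation encodes both quality and length, so a linear probe can copy the grader. However, length varies continuously among essays of one kind, and a probe that follows it must be undecided on many of them. A probe that is almost always confident has to give essays of one kind a single label. Fitting such a probe to the grader holds a vote within each kind.

Two obstacles stand between this picture and an algorithm. The confident probes form a non-convex set. Also, the clusters cannot be estimated, since the sample may never contain two points from the same one. We optimize over a semidefinite relaxation of the confident probes, and prove that *every* point of the relaxation varies on a log-concave distribution by at most a constant times its confidence loss. The localization lemma reduces this statement to line segments, where it is a short calculation. The projection argument of [2] then applies to the relaxation.

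## 2 Related Work and Preliminaries

### 2.1 Related Work

The misfit inequality has been extended to Bregman divergences [4] and, with a residual term, to non-convex classes [5]. These bounds promise nothing at zero misfit. Large gains are known in specific models, including random features [3, 6], benign overfitting [7] and feature learning [8, 9]. An appendix of [2] suggests that a theory for classification will need a regularizer such as the confidence loss. Theorem 1 provides one.

Voting within clusters [10] and rewarding confidence [11] are classical ideas in semi-supervised learning. The closest guarantees to ours come from the theory of self-training.

- Wei et al. [12] and Lang et al. [13] show that a student corrects its teacher if it is robust on given neighborhoods over which the data expand. They do not give an efficient way to find that student. Our notion of a connected cluster is an expansion condition in their spirit.
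- Frei et al. [14] give an efficient algorithm for two isotropic, rotationally symmetric components, starting from a linear teacher whose error is below a small constant. In that model they reach the Bayes error, which our bounds do not.

To our knowledge, no earlier efficient method handles arbitrarily many unknown clusters with adversarial teacher errors inside them. When all clusters are points, our edge condition is the Massart noise condition [15].

Our program uses known ingredients. Semidefinite relaxations for transduction and clustering appear in [16, 17], and the quartic confidence loss in [17, 18]. The relaxation is the degree-four sum-of-squares relaxation [19], a hierarchy that has been used to learn finite mixtures [20]. We pair the confidence loss with a link function whose derivative is its square root, as Modica and Mortola did for phase transitions [21].

### 2.2 Preliminaries

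An example is a triple $(X,Y,W)$ with an arbitrary joint distribution.

- $X\in\mathbb R^d$, $d\ge2$, is the strong model's representation of the input. Its first coordinate is $1$.
- $Y\in\{e_1,\dots,e_c\}$ is the true label. For $u\in\mathbb R^c$ we write $u_Y=\langle u,Y\rangle$.
- $W$ is the teacher's label, hard or soft. It lies in the probability simplex $\Delta\subset\mathbb R^c$.

The student sees $n$ independent copies $(X_i,W_i)$ of $(X,W)$, and no true labels. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb E_n$ for sample averages, and $C$ for absolute constants that may change from line to line.

The *ceiling error* is the error of the best linear probe:

$$\varepsilon=\inf_{\Theta\in\mathbb R^{c\times d}}\mathbb E\big[\|\Theta X-Y\|^2+\|\Theta X-Y\|_4^4\big].$$

For probes with bounded range, as assumed in [2], the second term is at most a constant times the first.

**Clusters.** A distribution is *log-concave* if it has a log-concave density on some affine subspace. Examples are point masses, all Gaussians, and uniform distributions on bounded convex sets. For $\kappa\ge1$, a distribution $\nu$ is *$\kappa$-connected* if it is a mixture $\int\nu_\omega\,d\Lambda(\omega)$ of log-concave distributions such that

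$$\nu(S)(1-\nu(S))\le\kappa\int\nu_\omega(S)(1-\nu_\omega(S))\,d\Lambda(\omega)\quad\text{for all Borel sets }S.$$

Log-concave distributions are $1$-connected, and the reader may keep this case in mind. Larger $\kappa$ allows curved clusters glued from overlapping convex pieces.

A *$\kappa$-clustering* is a random variable $Z$, jointly distributed with the example, such that the law of $X$ given $Z$ is almost surely $\kappa$-connected. For instance, $Z=(X,W)$ is always a $1$-clustering. Given $Z$, define

$$\overline W=\mathbb E[W\mid Z],\qquad \mathrm{edge}=\overline W_Y-\max_{j:\,e_j\ne Y}\overline W_j .$$

**Votes.** For $\alpha\ge1$, an *$\alpha$-vote* is a square-integrable random vector $T\in\mathbb R^c$, jointly distributed with $(X,Y,W,Z)$, such that almost surely

$$T_Y-T_j\le\alpha\,(\overline W_Y-\overline W_j)\quad\text{for all }j.\tag{1}$$

A vote averages the teacher over the cluster and amplifies the lead of the true label, whether positive or negative, by $\alpha$. The average $\overline W$ is a $1$-vote. If $\mathrm{edge}\ge1/\alpha$ almost surely, then $Y$ itself is an $\alpha$-vote.

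**Pseudo-expectations.** A *pseudo-expectation* $\xi$ of degree $2k$ is a linear functional $\tilde{\mathbb E}_\xi$ on polynomials in $\theta\in\mathbb R^d$ of degree at most $2k$, with $\tilde{\mathbb E}_\xi1=1$ and $\tilde{\mathbb E}_\xi P^2\ge0$ whenever $\deg P\le k$. These form a convex set described by one semidefinite constraint. Evaluation at a fixed $\theta$ is an example. The seminorm $\|P\|_\xi=(\tilde{\mathbb E}_\xi P^2)^{1/2}$ obeys the triangle and Cauchy–Schwarz inequalities.

## 3 Results

We first describe the student. A probe for class $j$ should output $v=+1$ on that class and $v=-1$ elsewhere. We convert $v$ to a probability with the link $s(v)=\frac12+\frac14(3v-v^3)$, and charge the confidence loss $(1-v^2)^2$. For a pseudo-expectation $\xi$ of degree four, set

$$g_\xi(x)=\tilde{\mathbb E}_\xi\, s(\langle\theta,x\rangle),\qquad r_\xi(x)=\tilde{\mathbb E}_\xi\big(1-\langle\theta,x\rangle^2\big)^2.\tag{2}$$

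The student minimizes the following convex objective to within $1/n$, over $\xi_1,\dots,\xi_c$ and $p_1,\dots,p_n\in\Delta$:

$$\frac1n\sum_{i=1}^n\Big[\|p_i-\alpha W_i\|^2+\lambda\sum_{j=1}^c\big(|p_{ij}-g_{\xi_j}(X_i)|+r_{\xi_j}(X_i)\big)\Big].\tag{3}$$

Here $\lambda=8C_0\alpha\kappa$, where $C_0\ge1$ is a sufficiently large absolute constant. The output is

$$f(x)=\pi\big(g_{\xi_1}(x),\dots,g_{\xi_c}(x)\big).$$

The map $\pi:\mathbb R^c\to\Delta$ first clips each coordinate to $[0,1]$. It then divides by the sum if the sum exceeds one, and otherwise spreads the missing mass equally.

**Theorem 1 (Misfit Inequality against the Teacher's Vote).** *Fix $\alpha,\kappa\ge1$. The student above runs in time polynomial in $\alpha\kappa$ and the size of the sample. For every distribution of $(X,Y,W)$, every $\kappa$-clustering $Z$ and every $\alpha$-vote $T$,*

$$\mathbb E\|f(X)-Y\|^2\le\mathbb E\|T-Y\|^2-\mathbb E\|f(X)-T\|^2+C\alpha\kappa\,\mathcal E,\tag{4}$$

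*where $\mathcal E=\varepsilon+cd^2/\sqrt n$. The expectations are over the sample and an independent test example.*

The student knows neither $Z$ nor $\varepsilon$. The bound does not involve the number, weights or covariances of the clusters, or the norms of the data and the probe.

With $\alpha=\kappa=1$, $Z=(X,W)$ and $T=W$, we get the inequality of [2] for our student, with $O(\varepsilon)$ in place of their $O(\sqrt\varepsilon)$. Coarser clusterings give much more.

**Corollary 2 (Recovering the Gap).** *Suppose that for some $\kappa$-clustering and some $\rho\in(0,1]$, we have $\Pr[\mathrm{edge}<\rho]\le\beta$. Then with $\alpha=1/\rho$,*

$$\mathbb E\|f(X)-Y\|^2\le\frac{2\beta+C\kappa\,(\varepsilon+cd^2/\sqrt n)}{\rho}.$$

*The classifier $\arg\max_jf_j(X)$ errs with probability at most twice this bound.*

When $\beta=\varepsilon=0$, the student's error tends to zero for any positive edge. The next theorem shows that for log-concave clusters, the dependence on $\beta$, $\varepsilon$ and $\rho$ cannot be improved.

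**Theorem 3 (Optimality).** *Let $\rho\in(0,1]$ and $\beta,\varepsilon\ge0$. For every student, even one that knows the law of $(X,W)$, there is a binary task with ceiling error at most $\varepsilon$ and a $1$-clustering with $\Pr[\mathrm{edge}<\rho]\le\beta$, on which the student's expected error is at least*

$$\frac1{10}\min\Big\{1,\frac{\beta+\varepsilon}{\rho}\Big\}.$$

*This holds for squared error and for misclassification error.*

The minimax error is therefore $\Theta(\min\{1,(\beta+\varepsilon)/\rho\})$, and it is attained in polynomial time.

Other choices of $g_\xi$ and $r_\xi$ in (3) handle other ceilings, or use fewer samples.

**Theorem 4 (Margins, Nonlinear Heads and Few Samples).** *In each case below, there is a student for which (4) holds, for every $\kappa$-clustering and $\alpha$-vote, with the stated $\mathcal E$. The student solves a semidefinite program of size $\mathrm{poly}(n,c,d^D)$.*

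*(a) Let $\gamma,\delta\in(0,1]$. Suppose that probes $\theta_1,\dots,\theta_c$ satisfy $|\langle\theta_j,X\rangle|\le1$ almost surely and have margin error $\eta=\sum_j\Pr[(2Y_j-1)\langle\theta_j,X\rangle<\gamma]$. Then with $D=\lceil\gamma^{-2}\log(2c/(\gamma\delta))\rceil$,*

$$\mathcal E=\eta/\gamma+\delta+d^{O(D)}/\sqrt n .$$

*(b) Suppose $\mathbb E\|X\|^2<\infty$, and let $D\ge1$. For any matrix $\Theta$ of any height, and any polynomial map $\Phi$ of degree at most $D$ with values in $\mathbb R^c$,*

$$\mathcal E=\mathbb E\|\Phi(\Theta X)-Y\|_1+\sum_j\big(\mathbb E\|\Theta X\|^2\cdot\mathbb E\|\nabla\Phi_j(\Theta X)\|^2\big)^{1/2}+c\,d^{O(D)}/\sqrt n .$$

*(c) Suppose $\mathbb EXX^\top=I$ and $\|X\|^2\le Rd$ almost surely. Let the student be given $\tau\in(0,1]$ with $\tau^4\ge\min_\Theta\mathbb E\|\Theta X-Y\|^2+Rd\log(2d)/n$. Then $\mathcal E=c\tau$, with $D=1$.*

Part (a) measures the ceiling by accuracy with a margin. Part (b) covers non-convex classes of heads, such as networks with polynomial activations, whose outputs saturate on most of the data. Part (c) trades a weaker rate for a sample size nearly linear in $d$.

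## 4 Main Proof Technique

This section proves Theorem 1 and Corollary 2. Theorems 3 and 4 are proved in the appendices.

### 4.1 From Segments to Clusters

For a distribution $\nu$ and a bounded function $\varphi$, let $\mathrm{osc}_\nu(\varphi)=\mathbb E_\nu|\varphi-\mathbb E_\nu\varphi|$. Note that $\mathrm{osc}_\nu(\varphi)\le2\,\mathbb E_\nu|\varphi-m|$ for every constant $m$.

A *needle* is the law of $x_0+tb$, where $x_0,b\in\mathbb R^d$ and $t$ is a real log-concave variable with mean zero and variance one. We allow $b=0$. Such a $t$ has density at most $1$ and satisfies $\mathbb E|t|^3\le C$ [22].

We use the localization lemma of Lovász and Simonovits [23], in the form due to Fradelizi and Guédon [24].

**Fact (Localization).** *Let $\mu$ be log-concave with compact support. Let $F,G$ be bounded and upper semicontinuous, with $\mathbb E_\mu F\ge0$. Then some needle $\nu$ has $\mathbb E_\nu F\ge0$ and $\mathbb E_\nu G\ge\mathbb E_\mu G$.*

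**Lemma 5.** *Let $\varphi$ be bounded and continuous, and let $\psi$ be bounded and lower semicontinuous. If $\mathrm{osc}_\nu(\varphi)\le\mathbb E_\nu\psi$ for every needle $\nu$, then $\mathrm{osc}_\nu(\varphi)\le2\kappa\,\mathbb E_\nu\psi$ for every $\kappa$-connected $\nu$.*

*Proof.* Let $\mu$ be log-concave with compact support, and put $m=\mathbb E_\mu\varphi$. Apply localization to $F=\varphi-m$ and $G=2(m-\varphi)_+-\psi$. The resulting needle $\nu$ has $\mathbb E_\nu\varphi\ge m$, so

$$\mathrm{osc}_\mu(\varphi)-\mathbb E_\mu\psi=\mathbb E_\mu G\le\mathbb E_\nu G\le2\,\mathbb E_\nu(\mathbb E_\nu\varphi-\varphi)_+-\mathbb E_\nu\psi=\mathrm{osc}_\nu(\varphi)-\mathbb E_\nu\psi\le0 .$$

Conditioning on larger and larger balls extends $\mathrm{osc}_\mu(\varphi)\le\mathbb E_\mu\psi$ to all log-concave $\mu$.

For any distribution $\nu$ and independent $V,V'\sim\nu$, define

$$J(\nu)=\mathbb E|\varphi(V)-\varphi(V')|=2\int_{\mathbb R}\nu(\varphi>u)\big(1-\nu(\varphi>u)\big)\,du .$$

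Then $\mathrm{osc}_\nu(\varphi)\le J(\nu)\le2\,\mathrm{osc}_\nu(\varphi)$. If $\nu$ is $\kappa$-connected, applying the definition to each set $\{\varphi>u\}$ gives $J(\nu)\le\kappa\int J(\nu_\omega)\,d\Lambda(\omega)\le2\kappa\,\mathbb E_\nu\psi$. ∎

### 4.2 Confident Predictors Are Flat on Segments

We isolate the property of (2) that the proof needs. A *family* is a convex set $\mathcal K$ together with functions $g_\xi:\mathbb R^d\to\mathbb R$ and $r_\xi:\mathbb R^d\to[0,\infty]$ for $\xi\in\mathcal K$. We require $g_\xi(x)$ to be continuous in $x$ and affine in $\xi$, and $r_\xi(x)$ to be lower semicontinuous in $x$ and convex in $\xi$.

Let $\bar g_\xi$ denote $g_\xi$ clipped to $[0,1]$. The family is *certified at level $L\ge1$* if

$$\mathrm{osc}_\nu(\bar g_\xi)\le C_0\,\mathbb E_\nu\min\{r_\xi,L\}\quad\text{for every }\xi\in\mathcal K\text{ and every needle }\nu.\tag{5}$$

Truncating at $L$ will let us pass from the sample to the population without tail assumptions.

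**Claim 6.** *Let $t$ be log-concave with mean zero and variance one. Let $Q$ be a real polynomial of degree at most four whose largest coefficient has absolute value $m$. Then $\Pr[|Q(t)|\ge m/C]\ge1/2$.*

*Proof.* Suppose $\Pr[|Q(t)|<u]>1/2$. Since $\Pr[|t|>2]\le1/4$ and the density is at most $1$, the set $\{t\in[-2,2]:|Q(t)|<u\}$ has length more than $1/4$. It therefore contains five points at mutual distance at least $1/20$. Lagrange interpolation at these points gives $m\le Cu$. ∎

**Lemma 7.** *The family (2) is certified at level $1$.*

*Proof.* Fix $\xi$ and a needle $x_0+tb$. Put $A=\langle\theta,x_0\rangle$ and $B=\langle\theta,b\rangle$. Then

$$r_\xi(x_0+tb)=\|P_t\|_\xi^2,\qquad P_t=(1-A^2)-2t\,AB-t^2B^2 .$$

This is a polynomial in $t$ of degree at most four. Let $m$ be the largest absolute value of its coefficients. Claim 6 gives

$$\mathbb E\min\{r_\xi(x_0+tb),1\}\ge\tfrac12\min\{m/C,1\}.\tag{6}$$

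For $t\in\{-1,0,1\}$ we have $\|P_t\|_\xi^2\le5m$. Each of $1-A^2$, $AB$ and $B^2$ is a fixed linear combination of $P_{-1},P_0,P_1$. Hence

$$\|1-A^2\|_\xi,\ \|AB\|_\xi,\ \|B^2\|_\xi\le C\sqrt m .$$

The key step is that $B$ obeys the same bound. Indeed, $B^2=(AB)^2+(1-A^2)B^2$, so

$$\|B\|_\xi^2\le\|AB\|_\xi^2+\|1-A^2\|_\xi\|B^2\|_\xi\le Cm .$$

Now expand the link:

$$s(A+tB)-s(A)=\tfrac14\,B\cdot\big(3t(1-A^2)-3t^2AB-t^3B^2\big).$$

Applying $\tilde{\mathbb E}_\xi$ and Cauchy–Schwarz yields

$$|g_\xi(x_0+tb)-g_\xi(x_0)|\le Cm\,(|t|+t^2+|t|^3).$$

Clipping does not increase distances, so $\mathrm{osc}_\nu(\bar g_\xi)\le\min\{Cm,1\}$. Together with (6), this proves (5). ∎

### 4.3 The Projection Argument

Define the *cost* of a family by

$$\mathrm{cost}(\mathcal K)=\inf_{\xi_1,\dots,\xi_c\in\mathcal K}\ \sum_j\mathbb E\big[|g_{\xi_j}(X)-Y_j|+r_{\xi_j}(X)\big].$$

For $\boldsymbol\xi\in\mathcal K^c$, let $f_{\boldsymbol\xi}=\pi(g_{\xi_1},\dots,g_{\xi_c})$, and set

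$$h_{\boldsymbol\xi}(x,w,y)=2\langle f_{\boldsymbol\xi}(x)-\alpha w,\ f_{\boldsymbol\xi}(x)-y\rangle+\lambda\sum_j\min\{r_{\xi_j}(x),L\},$$

$$U_n=\mathbb E\sup_{\boldsymbol\xi}\big(\mathbb Eh_{\boldsymbol\xi}-\mathbb E_nh_{\boldsymbol\xi}\big).$$

The map $\pi$ fixes $\Delta$ and is $2$-Lipschitz in $\ell_1$. To see the latter, note that after clipping it is continuous, and on each of its two smooth pieces its derivative has $\ell_1$ operator norm at most $2$.

**Lemma 8.** *Run (3) with a family certified at level $L$. For every $\kappa$-clustering and every $\alpha$-vote $T$,*

$$\mathbb E\|f(X)-Y\|^2\le\mathbb E\|T-Y\|^2-\mathbb E\|f(X)-T\|^2+\tfrac32\lambda\,\mathrm{cost}(\mathcal K)+U_n+\frac3{\sqrt n}.$$

*Proof.* We use twice the identity

$$\|p-u\|^2+\|p-y\|^2-\|u-y\|^2=2\langle p-u,p-y\rangle.\tag{7}$$

Fix $\boldsymbol\xi^*\in\mathcal K^c$ and let $K=\sum_j\big(|g_{\xi_j^*}(X)-Y_j|+r_{\xi_j^*}(X)\big)$. We may assume $\mathbb EK<\infty$.

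*Step 1: project on the sample.* Let $H$ be the objective (3), and let $z=(p,\boldsymbol\xi)$ be the student's solution. Compare it with $z^*=((Y_i)_i,\boldsymbol\xi^*)$, which uses the unseen true labels. Put $\Gamma=\mathbb E_n\|p_i-Y_i\|^2\le2$. Since $H-\mathbb E_n\|p_i\|^2$ is convex, for $u\in(0,1]$ we have

$$H(z)-\tfrac1n\le H\big((1-u)z+uz^*\big)\le(1-u)H(z)+uH(z^*)-u(1-u)\Gamma .$$

Taking $u=n^{-1/2}$ gives $H(z)+\Gamma\le H(z^*)+3/\sqrt n$. By (7), this says

$$\mathbb E_n\Big[2\langle p_i-\alpha W_i,p_i-Y_i\rangle+\lambda\sum_j\big(|p_{ij}-g_{\xi_j}(X_i)|+r_{\xi_j}(X_i)\big)\Big]\le\lambda\,\mathbb E_nK+\frac3{\sqrt n}.$$

On $\Delta$, the map $p\mapsto2\langle p-\alpha w,p-y\rangle$ is $4\alpha$-Lipschitz in $\ell_1$. Also $\|f(X_i)-p_i\|_1\le2\sum_j|p_{ij}-g_{\xi_j}(X_i)|$. Since $\lambda\ge8\alpha$, the left side above is at least $\mathbb E_nh_{\boldsymbol\xi}$. Averaging over the sample gives

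$$\mathbb E\,h_{\boldsymbol\xi}(X,W,Y)\le\lambda\,\mathbb EK+U_n+3/\sqrt n.\tag{8}$$

*Step 2: average the teacher.* Condition on the sample, and write $\bar g=(\bar g_{\xi_1},\dots,\bar g_{\xi_c})$. Lemma 5 and (5), applied to the law of $X$ given $Z$, show that

$$\mathbb E\big\|\bar g(X)-\mathbb E[\bar g(X)\mid Z]\big\|_1\le2\kappa C_0\sum_j\mathbb E\min\{r_{\xi_j}(X),L\}.$$

The vector $W-\overline W$ has entries in $[-1,1]$ and is orthogonal to every bounded function of $Z$. We may therefore subtract $\pi(\mathbb E[\bar g(X)\mid Z])$ from $f(X)=\pi(\bar g(X))$ to obtain

$$|\mathbb E\langle W-\overline W,f(X)\rangle|\le4\kappa C_0\sum_j\mathbb E\min\{r_{\xi_j}(X),L\}.$$

Define $\bar g^*$ from $\boldsymbol\xi^*$ in the same way. Subtracting $\mathbb E[\bar g^*(X)\mid Z]$ from $Y$ gives

$$|\mathbb E\langle W-\overline W,Y\rangle|\le\mathbb E\|Y-\bar g^*(X)\|_1+2\kappa C_0\sum_j\mathbb E\,r_{\xi^*_j}(X)\le2\kappa C_0\,\mathbb EK .$$

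Multiply both bounds by $2\alpha$ and recall that $\lambda=8C_0\alpha\kappa$. We get

$$2\,\mathbb E\langle f(X)-\alpha\overline W,f(X)-Y\rangle\le\mathbb E\,h_{\boldsymbol\xi}(X,W,Y)+\tfrac\lambda2\,\mathbb EK.\tag{9}$$

*Step 3: pass to the vote.* Since $f(X)\in\Delta$, condition (1) gives

$$\langle T-\alpha\overline W,\ Y-f(X)\rangle=\sum_jf_j(X)\big[(T_Y-T_j)-\alpha(\overline W_Y-\overline W_j)\big]\le0 .$$

Hence $\langle f(X)-T,f(X)-Y\rangle\le\langle f(X)-\alpha\overline W,f(X)-Y\rangle$. Combine this with (8) and (9), apply (7), and take the infimum over $\boldsymbol\xi^*$. ∎

**Claim 9.** *If the classes $\{g_\xi\}$ and $\{\min\{r_\xi,L\}\}$ have pseudo-dimension at most $N$, then $U_n\le C\lambda cL\sqrt{N/n}$.*

*Proof.* A class of $[0,1]$-valued functions of pseudo-dimension $N$ has $L^2$ covering numbers at most $(C/u)^{CN}$ at scale $u$, under every distribution [25]. The first term of $h_{\boldsymbol\xi}$ is bounded by $4\alpha$ and is $8\alpha$-Lipschitz in $\bar g$ for the $\ell_1$ norm. Cover each coordinate of $\bar g$ at scale $u/c$. Symmetrization and Dudley's entropy integral [25] then bound the contribution of this term by

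$$C\alpha\sqrt{cN\log(2c)/n}\le C\alpha c\sqrt{N/n}.$$

In the same way, each of the $c$ penalty terms contributes at most $C\lambda L\sqrt{N/n}$. ∎

*Proof of Theorem 1.* By Lemma 7, we may apply Lemma 8 with $L=1$. The functions in (2) are polynomials of degree at most four, so Claim 9 gives $U_n\le C\lambda cd^2/\sqrt n$.

To bound the cost, fix $\Theta$. Let $\xi_j$ be evaluation at the vector $\theta_j$ for which $\langle\theta_j,X\rangle=2(\Theta X)_j-1$. Write $e=(\Theta X)_j-Y_j$ and $\sigma=2Y_j-1$, so that $\langle\theta_j,X\rangle=\sigma+2e$. Then

$$g_{\xi_j}(X)-Y_j=-3\sigma e^2-2e^3,\qquad r_{\xi_j}(X)=16(\sigma e+e^2)^2 .$$

So $|g_{\xi_j}(X)-Y_j|+r_{\xi_j}(X)\le36(e^2+e^4)$, and $\mathrm{cost}(\mathcal K)\le36\varepsilon$. This proves (4).

It remains to bound the running time. Problem (3) is a semidefinite program of polynomial size, so it suffices to bound the search region. The objective is unchanged by projecting $\theta$ onto the span of the sample. On that span, choose coordinates in which $\|\theta\|^2=\mathbb E_n\langle\theta,X_i\rangle^2$. The triangle inequality gives

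$$\big\|\,\|\theta\|^2-1\big\|_\xi\le\mathbb E_n\sqrt{r_\xi(X_i)} .$$

Hence all pseudo-moments are polynomially bounded at any solution that is no worse than $\theta=0$. The ellipsoid method thus finds a $1/n$-approximate minimizer in polynomial time. ∎

*Proof of Corollary 2.* The vector $T=\min\{1,\mathrm{edge}/\rho\}\,Y$ is a $(1/\rho)$-vote. For it,

$$\langle f(X)-T,f(X)-Y\rangle=\|f(X)-Y\|^2-(1-\mathrm{edge}/\rho)_+\big(1-f_Y(X)\big).$$

The last product is at most $2/\rho$, and it vanishes unless $\mathrm{edge}<\rho$. Now use (4) and (7). Finally, if a wrong class $j$ has $f_j\ge f_Y$, then $\|f-Y\|^2\ge(1-f_Y)^2+f_Y^2\ge1/2$. ∎

## 5 Examples

In the binary examples, write $S=Y_1-Y_2$ for the true sign and $V=W_1-W_2$ for the teacher's score.

**Zero misfit.** Let $S$ be a uniform sign, let $U$ be independent and uniform on $[-1,1]$, and let $X=(1,S,U)$. Take $V=\rho S+(1-\rho)U$. The teacher is linear in $X$, so least squares copies it exactly and has accuracy $\frac12+O(\rho)$. But $\varepsilon=0$, and the clustering $Z=S$ has edge $\rho$. Our student's error is therefore $O(1/(\rho\sqrt n))$.

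**Any informative calibrated teacher.** Suppose the two classes are equally likely and each is $\kappa$-connected. Suppose also that the teacher is calibrated, meaning $\mathbb E[S\mid V]=V$. Then $\mathbb EV=0$ and $\mathbb E[SV]=\mathbb EV^2$, so the edge on each class is

$$\rho=\mathbb EV^2=1-\mathbb E(S-V)^2 .$$

Corollary 2 thus applies to every calibrated teacher that beats the constant predictor.

**Easy-to-hard generalization.** Suppose each cluster has one true label. The teacher answers correctly on an arbitrary $\rho$ fraction of each cluster, and outputs the uniform vector elsewhere. The edge is $\rho$, so the student also learns the examples on which the teacher says nothing.

**Several teachers.** The authors of [2] asked whether the benefits of several weak models can be added. In the binary case, edges add. If the edges of $m$ teachers sum to at least $\rho$ on every cluster, training on their average gives error $O(m\kappa\varepsilon/\rho)$ as $n\to\infty$. Each teacher may be useless on most clusters.

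**Accuracy alone is not a sufficient ceiling.** Let the non-constant coordinates of $X$ be standard Gaussian, and let $S$ and $V$ be homogeneous halfspaces at a fixed acute angle. Both classes are log-concave, the edge is positive, and a linear classifier is perfect. Yet reflecting the true normal about the teacher's normal changes the truth without changing the law of $(X,W)$. Some condition such as the margin in Theorem 4(a) is therefore necessary.

## 6 Conclusion

A student need not inherit the mistakes that it is able to imitate. With a convex form of the confidence loss, it satisfies the misfit inequality against the teacher's vote over any log-concave clustering. This gives the optimal error $\Theta(\varepsilon/\rho)$ in polynomial time.

The results have limits. The representation is frozen, and full recovery needs the teacher to lean the right way on most clusters, as Theorem 3 shows it must. We analyze a relaxation, and do not prove that gradient descent on the loss of [1] behaves in the same way. The degree-four program is large, and we have run no experiments. It remains open whether the optimal rate can be reached efficiently with a number of samples nearly linear in $d$.

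## A The Lower Bound

*Proof of Theorem 3.* Let $\mu=\min\{1,\max\{\beta,\varepsilon/4\}/\rho\}$ and $q=\rho/(1+\rho)$. We build two tasks, indexed by $y\in\{1,2\}$. Let $y'$ denote the other class.

With probability $1-\mu$, set $X=(1,0)$ and $Y=W=e_1$. These examples form one cluster. Otherwise set $X=(1,1)$, and choose between two further clusters.

- With conditional probability $1-q$, set $Y=e_y$. Let $W=e_y$ with probability $(1+\rho)/2$, and $W=e_{y'}$ otherwise. The edge here is $\rho$.
- With conditional probability $q$, set $W=e_{y'}$. Let $Y=e_y$ if $\beta\ge\varepsilon/4$, and $Y=e_{y'}$ otherwise.

On each cluster $X$ is a point mass, so this is a $1$-clustering. If $\beta\ge\varepsilon/4$, the ceiling error is zero and $\Pr[\mathrm{edge}<\rho]=\mu q\le\beta$. Otherwise the edge is always at least $\rho$, and the probe sending the two values of $X$ to $e_1$ and $e_y$ has error $4\mu q\le\varepsilon$.

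Since $(1-q)(1+\rho)/2=1/2$, the label $W$ is uniform given $X=(1,1)$. So $(X,W)$ has the same law in both tasks. If $y$ is chosen uniformly, then given $X=(1,1)$, the label $Y$ is uniform and independent of the student's prediction. The average error, squared or misclassification, is therefore at least $\mu/2$. Finally, $\max\{\beta,\varepsilon/4\}\ge(\beta+\varepsilon)/5$. ∎

## B Other Certified Families

*Proof of Theorem 4.* In each part we give a certified family, bound its cost and $U_n$, and apply Lemma 8. On a needle $x_0+tb$, we write $g(t)$ and $r(t)$ for the restrictions of $g_\xi$ and $r_\xi$, and put $B=\langle\theta,b\rangle$.

We use the one-dimensional Cheeger inequality [26]. If $t$ is log-concave and $g$ is continuously differentiable, then

$$\inf_m\mathbb E|g(t)-m|\le C\sqrt{\operatorname{Var}t}\ \mathbb E|g'(t)|.\tag{10}$$

### B.1 Margins

*The link.* For even $k$, let $q(z)=a_k(1-z^2/4)^k$, normalized to have integral $1$ over $[-2,2]$. Then $a_k\le\sqrt k$. Define a polynomial $s$ by $s(-1)=0$ and

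$$s'(v)=\frac1\gamma\int_{-\gamma/2}^{\gamma/2}q(v-z)\,dz .$$

Since $s'\ge0$ on $\mathbb R$, we can write $s'=\sum_lP_l^2$ with $\deg P_l\le k$.

On $[-1,1]$, $s'$ is the density of the sum of two independent variables, one with density $q$ on $[-2,2]$ and one uniform on $[-\gamma/2,\gamma/2]$. So $0\le s\le1$ and $s'\le1/\gamma$ there. Put $\zeta=\sqrt k\,e^{-k\gamma^2/16}$, which bounds $q(z)$ for $\gamma/2\le|z|\le2$. For $\gamma\le|v|\le1$, it follows that

$$s'(v)\le\zeta,\qquad|s(v)-\mathbf 1_{v>0}|\le4\zeta .$$

Choose $k=O(D)$ so that $5c\zeta\le\delta$.

*The family.* Let $\mathcal K$ be the pseudo-expectations of degree $2k+2$, and let

$$\mathcal C_\xi=\big\{x:\|\langle\theta,x\rangle P\|_\xi\le\|P\|_\xi\text{ for all }P\text{ with }\deg P\le k\big\}.$$

This set is closed and convex. For fixed $x$, membership is a semidefinite constraint on $\xi$. Define $g_\xi(x)=\tilde{\mathbb E}_\xi s(\langle\theta,x\rangle)$. Define $r_\xi(x)=\tilde{\mathbb E}_\xi s'(\langle\theta,x\rangle)$ on $\mathcal C_\xi$, and $r_\xi=\infty$ elsewhere.

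By the Markov–Lukács theorem, $1/\gamma-s'(v)=\sigma_0(v)+(1-v^2)\sigma_1(v)$ for sums of squares $\sigma_0,\sigma_1$ of degree at most $2k$. Hence $r_\xi\le1/\gamma$ on $\mathcal C_\xi$.

*Certification at level $L=1/\gamma$.* Let $I$ be the closed interval $\{t:x_0+tb\in\mathcal C_\xi\}$. If $\Pr[t\in I]<1/2$, then (5) is immediate. Otherwise $I$ contains two points at distance at least $1/2$, because $t$ has density at most $1$. Subtracting the two values of $\langle\theta,x\rangle$ gives $\|BP\|_\xi\le4\|P\|_\xi$ whenever $\deg P\le k$. So for $t\in I$ and $v=\langle\theta,x_0+tb\rangle$,

$$|g'(t)|=\Big|\sum_l\tilde{\mathbb E}_\xi\,BP_l(v)^2\Big|\le\sum_l\|BP_l(v)\|_\xi\|P_l(v)\|_\xi\le4r(t).$$

Conditioned on $I$, the variable $t$ is log-concave with variance at most $2$. By (10),

$$\mathrm{osc}_\nu(\bar g_\xi)\le2\Pr[t\notin I]+C\,\mathbb E[r(t)\mathbf 1_{t\in I}]\le C_0\,\mathbb E\min\{r(t),1/\gamma\}.$$

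*Cost and sampling error.* Evaluation at the given probes $\theta_j$ shows that $\mathrm{cost}(\mathcal K)\le2\eta/\gamma+\delta$.

A symmetric matrix is positive semidefinite exactly when all elementary symmetric functions of its eigenvalues are nonnegative. So for fixed $x$ and $u$, the condition $\min\{r_\xi(x),L\}>u$ is determined by the signs of $d^{O(k)}$ polynomials, of degree $d^{O(k)}$, in the $d^{O(k)}$ coordinates of $\xi$. A class described by $m$ polynomials of degree at most $m$ in $m$ parameters has VC dimension $O(m\log m)$ [27]. Claim 9 therefore applies with $N=d^{O(D)}$, and the factor $c/\gamma$ is absorbed in $d^{O(D)}$.

### B.2 Nonlinear Heads

Let $\mathcal K$ consist of the pairs $\xi=(g,M)$, where $g$ is a polynomial of degree at most $D$ and $M$ is positive definite. Set $g_\xi=g$ and

$$r_\xi(x)=x^\top Mx+\nabla g(x)^\top M^{-1}\nabla g(x).$$

Penalties of this form are used in convex feature learning [28]. By Schur complements, this one is convex in $\xi$ and has a semidefinite representation.

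On a needle, $2|g'(t)|\le b^\top Mb+\nabla g^\top M^{-1}\nabla g$ and $b^\top Mb\le\mathbb E(x_0+tb)^\top M(x_0+tb)$. So (10) gives $\mathrm{osc}_\nu(\bar g)\le\min\{1,C\,\mathbb Er(t)\}$.

The function $r(t)$ is a nonnegative polynomial of degree at most $2D$. Moment comparison for polynomials under log-concave laws [29] gives $\mathbb Er^2\le\frac L2(\mathbb Er)^2$ with $L=C^D$. Put $\tilde r=r/\max\{1,\mathbb Er\}$. Then

$$\mathbb E\min\{r,L\}\ge\mathbb E\tilde r-\mathbb E\tilde r^2/L\ge\tfrac12\min\{1,\mathbb Er\}.$$

So the family is certified at level $L$, and Claim 9 applies with $N=d^{O(D)}$.

For the cost, take $g(x)=\Phi_j(\Theta x)$ and $M=u\,\Theta^\top\Theta+u'I$ with $u,u'>0$. Since $\Theta M^{-1}\Theta^\top\preceq I/u$,

$$\mathbb Er_\xi(X)\le u\,\mathbb E\|\Theta X\|^2+u^{-1}\,\mathbb E\|\nabla\Phi_j(\Theta X)\|^2+u'\,\mathbb E\|X\|^2 .$$

Let $u'\to0$, optimize over $u$, and sum over $j$.

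### B.3 Few Samples

Let $\mathcal K$ be the pseudo-expectations of degree two with $\tilde{\mathbb E}_\xi\|\theta\|^2\le1$. Set

$$g_\xi(x)=\tfrac12\big(1+\tilde{\mathbb E}_\xi\langle\theta,x\rangle\big),\qquad r_\xi(x)=\tau+\tau^{-1}\big|\tilde{\mathbb E}_\xi\langle\theta,x\rangle^2-1\big| .$$

On a needle, $\mathrm{osc}_\nu(\bar g_\xi)\le\min\{1,\|B\|_\xi\}$. The expression inside the absolute value is a quadratic in $t$ with leading coefficient $\|B\|_\xi^2$. By Claim 6, with probability at least $1/2$,

$$r(t)\ge\tau+\frac{\|B\|_\xi^2}{C\tau}\ge\frac{2\|B\|_\xi}{\sqrt C}.$$

So the family is certified at level $1$.

Let $v_j=\langle\theta_j,X\rangle$ be the $L^2$ projection of $\sigma_j=2Y_j-1$ onto linear functions. Then $\|\theta_j\|^2=\mathbb Ev_j^2\le1$ and $\mathbb E(v_j-\sigma_j)^2\le4\tau^4$. Cauchy–Schwarz gives $\mathbb E|v_j^2-1|\le4\tau^2$. Hence $\mathrm{cost}(\mathcal K)\le6c\tau$.

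As in Claim 9, the first term of $h_{\boldsymbol\xi}$ contributes at most $C\alpha c\sqrt{d/n}\le C\alpha c\tau$ to $U_n$. Each penalty term is a $(\lambda/\tau)$-Lipschitz function of $x^\top Mx$, where $M=\tilde{\mathbb E}_\xi\theta\theta^\top$ is positive semidefinite with trace at most $1$. By symmetrization and contraction, with independent random signs $\omega_i$, it contributes at most

$$\frac{C\lambda}\tau\,\mathbb E\Big\|\frac1n\sum_i\omega_iX_iX_i^\top\Big\|_{\mathrm{op}}\le\frac{C\lambda}\tau\Big(\sqrt{\frac{Rd\log(2d)}n}+\frac{Rd\log(2d)}n\Big)\le C\lambda\tau .$$

The first inequality is the matrix Bernstein inequality [30]. Thus $U_n\le C\lambda c\tau$, and Lemma 8 completes the proof. ∎
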